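\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mdl}{Model}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\errS}{\operatorname{error}(\mathrm{SDP})}
\newcommand{\errI}[1]{\operatorname{error}(\mathrm{IP}_{#1})}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Hidden Integrality of SDP Relaxation\\ for Sub-Gaussian Mixture Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the hidden integrality theorem of Fei and Chen. It says that, for a balanced sub-Gaussian mixture, the error of a semidefinite programming (SDP) relaxation of $k$-means is at most twice that of an oracle integer program that knows the centers. We give a short, self-contained proof made of two algebraic identities, one tail bound and a sorting step. The proof has explicit constants and works under a weaker separation condition than the one in the original statement. We then derive the exponential error rate from Chebyshev's inequality, with no union bound over assignments. The same identities also give the semi-random version of the theorem, without its logarithmic factor.
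\end{abstract}

\section{Introduction}\label{sec:intro}

In the Sub-Gaussian Mixture Model (SGMM), each of $n$ observed points is a noisy copy of one of $k$ unknown centers, and the task is to group the points by center. The $k$-means formulation of this task has a tractable SDP relaxation. When the signal-to-noise ratio (SNR) is too low for exact recovery, the relaxation usually has fractional solutions, and one asks how far they are from the true clustering.

Fei and Chen \cite{FC} answered this question by comparing the SDP with an \emph{Oracle Integer Program} (IP), which is told the centers and only has to assign points to them. They proved that
\begin{equation}\label{eq:informal}
\errS\;\le\;2\cdot\operatorname{error}(\mathrm{IP})\;\lesssim\;\exp\big[-\Omega(\mathrm{SNR}^2)\big].
\end{equation}
The first inequality is their main theorem, which they named \emph{hidden integrality}. The purpose of this paper is to prove it more simply.

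\subsection{Our Contributions}

We prove the first inequality in \eqref{eq:informal} with the same oracle, the same factor $2$ and the same form of failure probability (Theorem~\ref{thm:main}). The proof uses no lemma from the clustering literature and quotes no concentration theorem. It rests on three observations.
\begin{itemize}
\item \textbf{One positive semidefinite matrix.} If $W$ and $P$ are the normalized SDP solution and ground truth, then $W+P-WP-PW=(W-P)^2+(W-W^2)$ is positive semidefinite, and its trace is proportional to the SDP error. This replaces the decomposition of the noise along a tangent space and its complement.
\item \textbf{One tail bound.} The SDP does not see the diagonal of the Gram matrix of the noise. With the diagonal deleted, this matrix is affine in each noise vector, so the noise may be replaced by Gaussians. A single Gaussian integral then gives every estimate we need.
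\item \textbf{One sorting step.} The SDP solution moves a fraction of each point out of its cluster. Moving the cheapest points entirely is an explicit solution for the oracle, so no intermediate linear or integer programs are needed.
\end{itemize}
We also give a few-line proof of the second inequality in \eqref{eq:informal} (Theorem~\ref{thm:rate}), and a short proof of a sharper form of the semi-random theorem of \cite{FC} (Theorem~\ref{thm:semi}). Neither is needed for Theorem~\ref{thm:main}.

\subsection{Paper Organization}

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:main} states the results. The whole proof of the main theorem is in Section~\ref{sec:proof_main}, and the exponential rate is proved in Section~\ref{sec:proof_rate}. Section~\ref{sec:conclusion} concludes, and the Appendix treats the semi-random model.

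\section{Related Work}\label{sec:related}

SDP relaxations of $k$-means go back to Peng and Wei \cite{PW}. Mixon, Villar and Ward \cite{MVW} proved error bounds for them that decay polynomially in the SNR. Exponential bounds were found independently by Fei and Chen \cite{FC} and by Giraud and Verzelen \cite{GV}, and were extended to Hilbert spaces by X.~Chen and Yang \cite{CY}. The last two papers treat the Peng--Wei relaxation with unequal cluster sizes, building on the technique developed for block models in \cite{FCsbm}. Recently, J.~Chen and Yang \cite{JCY} obtained the sharp exponent for isotropic Gaussian mixtures with comparable center separations, by constructing a dual certificate whose gap is a sum over individual points. The papers \cite{GV,CY,JCY} go beyond \cite{FC} in directions that we do not pursue. Their conclusions are error rates, which do not imply a comparison with the oracle on the same sample.

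The closest work is therefore \cite{FC} itself. From it we keep the plan of starting from optimality of the SDP solution and absorbing the quadratic noise term by a spectral bound and an entrywise bound. Our positive semidefinite matrix equals $(I-P)W(I-P)+P(I-W)P$, and the first summand is the one used there.

Several other ingredients are known. That $W$ has spectrum in $[0,1]$ is a standard observation; see, e.g., \cite[Section~2]{JCY}. Deleting the diagonal of a Gram matrix is common in spectral clustering \cite{Nda,AFW}. Up to constants, our Lemma~\ref{lem:tail} is a special case of the Hanson--Wright inequality in \cite[Proposition~2.5]{CY}. We prove it by Gaussian comparison without decoupling, as Dadush, Guzm\'an and Olver \cite{DGO} and Ziemann \cite{Zie} do for scalar variables. The sorting step is the greedy rule for the fractional knapsack problem \cite{Dan}, which is also the reason why the linear programs in \cite{FC} are integral. Our proof of the exponential rate shares with \cite{JCY} the idea of bounding the error by a sum of single-point terms. The semi-random model is due to Awasthi and Vijayaraghavan \cite{AV}, as is the idea of controlling the large projections of the noise in all directions at once.

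\section{Models and Algorithms}\label{sec:setup}

The models and the relaxation below are those of \cite{FC}.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, and $\|v\|$ for the Euclidean norm. For matrices, $\ip{M}{N}=\Tr(M^\top N)$, the norms $\|M\|_1=\sum_{i,j}|M_{ij}|$ and $\|M\|_\infty=\max_{i,j}|M_{ij}|$ are entrywise, and $\op{M}$ is the spectral norm. We write $M\succeq0$ if $M$ is symmetric positive semidefinite, and $M\ge0$ if its entries are nonnegative.

We use two textbook facts \cite[Lemmas~5.2 and~5.4]{Ver}. The unit sphere of $\R^N$ has an $\epsilon$-net with at most $(1+2/\epsilon)^N$ points. If $\mathcal N$ is a $\frac14$-net of the sphere and $M$ is symmetric, then $\op{M}\le2\max_{u\in\mathcal N}|u^\top Mu|$.

\subsection{Sub-Gaussian Mixture Model}

\begin{mdl}[SGMM]\label{mdl:sgmm}
Let $n\ge4$ and $k\ge2$. Fix centers $\mu_1,\dots,\mu_k\in\R^d$ and labels $\sigma:[n]\to[k]$ such that each cluster $\sigma^{-1}(a)$ has size $\ell=n/k$. The data are $h_i=\mu_{\sigma(i)}+g_i$ for $i\in[n]$, where the $g_i$ are independent, have mean zero, and satisfy
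\begin{equation}\label{eq:subg}
\E e^{\ip{g_i}{v}}\le e^{\tau^2\|v\|^2/2}\qquad\text{for all }v\in\R^d.
\end{equation}
The SNR is $s=\min_{a\ne b}\|\mu_a-\mu_b\|/\tau$.
\end{mdl}

If $\tau$ is instead a bound on the $\psi_2$ norms of the $g_i$, then \eqref{eq:subg} holds with $\tau$ multiplied by a universal constant \cite[Lemma~5.5]{Ver}. Only the numerical constants below are affected.

\subsection{Semidefinite Programming Relaxation}

Let $A_{ij}=\|h_i-h_j\|^2$, and let $\Yhat$ be any optimal solution of
\begin{equation}\label{eq:sdp}
\min_{Y\in\R^{n\times n}}\ \ip{Y}{A}\qquad\text{s.t.}\quad Y\mathbf 1=\ell\mathbf 1,\quad \operatorname{diag}(Y)=\mathbf 1,\quad Y\succeq0,\quad Y\ge0.
\end{equation}
The true cluster matrix $Y^*$ has $Y^*_{ij}=1$ if $\sigma(i)=\sigma(j)$ and $Y^*_{ij}=0$ otherwise. It is feasible for \eqref{eq:sdp}. We set
\[
\errS=\frac{\|\Yhat-Y^*\|_1}{\|Y^*\|_1}.
\]

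\section{Main Results}\label{sec:main}

\subsection{Oracle Integer Program}

Let $\mathcal F$ be the set of matrices in $\{0,1\}^{n\times k}$ with exactly one $1$ in each row, and let $F^*\in\mathcal F$ encode $\sigma$. The oracle sees the centers, and the data with the noise multiplied by a factor $\rho>0$. Its objective and its error are
\begin{align*}
\eta_\rho(F)&=\sum_{i,a}\|\mu_{\sigma(i)}+\rho g_i-\mu_a\|^2F_{ia},\\
\errI{\rho}&=\max\Big\{\frac{\|F-F^*\|_1}{\|F^*\|_1}:\ F\in\mathcal F,\ \eta_\rho(F)\le\eta_\rho(F^*)\Big\}.
\end{align*}
Fei and Chen take $\rho=4$ for SGMM and $\rho=8$ for its semi-random version.

Moving point $i$ from its own cluster to cluster $a$ changes $\eta_\rho$ by
\begin{equation}\label{eq:cost}
c_{ia}=\|\mu_a-\mu_{\sigma(i)}\|^2-2\rho\,\ip{g_i}{\mu_a-\mu_{\sigma(i)}}.
\end{equation}
We call $c_i=\min_{a\ne\sigma(i)}c_{ia}$ the \emph{cost} of point $i$. An assignment that mislabels exactly the set $S$ has $\|F-F^*\|_1=2|S|$, and the best such assignment has $\eta_\rho(F)-\eta_\rho(F^*)=\sum_{i\in S}c_i$. Hence
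\begin{equation}\label{eq:m}
\errI{\rho}=\frac{2m}{n},\qquad\text{where}\quad m=\max\Big\{|S|:\ S\subseteq[n],\ \sum_{i\in S}c_i\le0\Big\}.
\end{equation}

\subsection{Errors of SDP Relaxation and Oracle IP}

\begin{thm}[Hidden integrality]\label{thm:main}
Under Model~\ref{mdl:sgmm}, let $p\ge1$ and suppose that
\begin{equation}\label{eq:snr}
s^2\ge80(p+7)\,\Gamma,\qquad\text{where}\quad\Gamma=\sqrt{\frac{kd}{n}\log n}+k\sqrt{\frac dn}+k.
\end{equation}
Then, with probability at least $1-n^{-p}-2e^{-n}$, every optimal solution of \eqref{eq:sdp} satisfies
\[
\errS\le2\cdot\errI{4}.
\]
\end{thm}

The proof is in Section~\ref{sec:proof_main}. Theorem~1 of \cite{FC} is the same statement with $kd/n$ in place of $k\sqrt{d/n}$ and with unspecified constants. It follows from Theorem~\ref{thm:main} because $2k\sqrt{d/n}\le k+kd/n$. Fei and Chen remark that a condition of the form \eqref{eq:snr} can be reached by the different strategy of their conference version. Here it needs no additional argument.

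\begin{thm}[Exponential rate of the oracle]\label{thm:rate}
Under Model~\ref{mdl:sgmm}, or under Model~\ref{mdl:semi} below, fix $\rho>0$. With probability at least $1-n^{-1}$,
\[
\errI{\rho}\le4\sqrt k\,e^{-s^2/(16\rho^2)}.
\]
\end{thm}

The proof is in Section~\ref{sec:proof_rate}. When $s^2\ge16\rho^2\log k$, the bound is at most $4e^{-s^2/(32\rho^2)}$, so it contains Theorems~2 and~5 of \cite{FC}. Taking $\rho=4$ and using $n^{-2}+2e^{-n}\le n^{-1}$, we recover their Corollary~1.

\begin{cor}[Exponential rate of the SDP]
Under Model~\ref{mdl:sgmm}, if \eqref{eq:snr} holds with $p=2$, then $\errS\le8e^{-s^2/512}$ with probability at least $1-2n^{-1}$.
\end{cor}

Turning $\Yhat$ into labels is a separate deterministic step \cite[Theorem~3]{FC}, which we neither use nor reprove.

\subsection{Robustness under Semi-random Model}

\begin{mdl}[Semi-random SGMM]\label{mdl:semi}
After seeing a sample from Model~\ref{mdl:sgmm}, an adversary picks $\alpha_1,\dots,\alpha_n\in[0,1]$. Both the SDP and the Oracle IP are then formed with $\widetilde g_i=\alpha_ig_i$ in place of $g_i$.
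\end{mdl}

\begin{thm}[Hidden integrality, semi-random]\label{thm:semi}
Under Model~\ref{mdl:semi}, suppose that $s^2\ge2048k$ and $n\ge k(d+\log n)$. With probability at least $1-n^{-1}-e^{-d}$, for every choice of the adversary,
\[
\errS\le\max\Big\{2\cdot\errI{4},\ C\Big(\frac{kd}{ns^4}+e^{-s^4/C}\Big)\Big\},
\]
where $C$ is a universal constant.
\end{thm}

The proof is in Appendix~\ref{sec:proof_semi}. Doubling $\rho$ turns $c_{ia}$ into $2c_{ia}-\|\mu_a-\mu_{\sigma(i)}\|^2\le2c_{ia}$, so $\errI{4}\le\errI{8}$ by \eqref{eq:m}. Theorem~\ref{thm:semi} therefore implies Theorem~4 of \cite{FC}, and removes the factor $\log(d+\log n)$ from its additional error term.

\subsection{Comparison with Existing Proofs}

Table~\ref{tab:compare} lists what replaces each part of the original argument. The first three rows concern the main theorem.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
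\begin{tabular}{|p{0.17\textwidth}|p{0.41\textwidth}|p{0.31\textwidth}|}
\hline
Task & Fei and Chen \cite{FC} & This paper\\
\hline\hline
Algebra & Four-term decomposition using tangent space projections & Identities \eqref{eq:A} and \eqref{eq:K}\\
\hline
Concentration & Two different inequalities, both imported from \cite{LZ} & Lemma~\ref{lem:tail}, proved in full\\
\hline
Integrality & A parametric linear program, its integrality, and a change of variables between two integer programs & Take the cheapest points\\
\hline
Exponential rate & Union bound over sizes, assignments and signs & Chebyshev's inequality\\
\hline
Semi-random model & Two-regime Chernoff bound, a fine net, and integration over thresholds & One convex function on a $\frac12$-net\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\end{table}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof_main}

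In all proofs we rescale the data so that $\tau=1$. Distinct centers are then at distance at least $s$. In this section $\rho=4$. Put
\[
W=\Yhat/\ell,\qquad P=Y^*/\ell,\qquad D=W-P,\qquad x_i=\sum_{j:\,\sigma(j)\ne\sigma(i)}W_{ij}\in[0,1],\qquad r=\sum_ix_i.
\]
Thus $x_i$ is the fraction of point $i$ that the SDP sends to other clusters.

The matrix $D$ is symmetric, with zero diagonal and zero row sums. Since $\Yhat\succeq0$ has unit diagonal, its entries are at most $1$. So the entries of $D$ between clusters are nonnegative and sum to $r$, while those within clusters are nonpositive and sum to $-r$. Hence $\|D\|_1=2r$ and $\errS=2r/n$. By \eqref{eq:m}, we must show that $r\le2m$.

\subsection*{Step 1: basic inequality}

Expanding the square and using \eqref{eq:cost} gives
\begin{equation}\label{eq:A}
4A_{ij}=c_{i\sigma(j)}+c_{j\sigma(i)}+2\|\mu_{\sigma(i)}-\mu_{\sigma(j)}\|^2+4\|g_i-g_j\|^2.
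\end{equation}
The first three terms on the right vanish within clusters, and between clusters their sum is at least $c_i+c_j+2s^2$. Multiply by $D_{ij}/2$ and sum over $i,j$. The terms $\|g_i\|^2$ and $\|g_j\|^2$ drop out because $D$ has zero row and column sums. Let $G$ be the matrix with rows $g_i$. By optimality of $\Yhat$,
\begin{equation}\label{eq:basic}
0\ \ge\ 2\ip{D}{A}\ \ge\ \sum_ix_ic_i+s^2r-4\ip{D}{GG^\top}.
\end{equation}

\subsection*{Step 2: absorbing the noise}

We show that $4\ip{D}{GG^\top}\le s^2r$ with the stated probability. The matrix $W$ is stochastic and positive semidefinite, so its eigenvalues lie in $[0,1]$. Since $P^2=P$,
\begin{equation}\label{eq:K}
K:=D-DP-PD=D^2+(W-W^2)\succeq0,\qquad\text{and}\qquad\Tr K=-2\ip{D}{P}=\frac{2r}{\ell}.
\end{equation}
Therefore every symmetric matrix $M$ satisfies
\begin{equation}\label{eq:psd}
\ip{D}{M}=\ip{K}{M}+2\ip{D}{MP}\le\frac{2r}{\ell}\op{M}+2\ip{D}{MP}.
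\end{equation}
Let $E$ be $GG^\top$ with its diagonal set to zero. As $D$ has zero diagonal and $\|D\|_1=2r$, we get
\begin{equation}\label{eq:twonorms}
4\ip{D}{GG^\top}=4\ip{D}{E}\le r\Big(\frac8\ell\op{E}+16\|EP\|_\infty\Big).
\end{equation}
Both norms are controlled by the following lemma, proved in Section~\ref{sec:proof_tail}.

\begin{lem}\label{lem:tail}
For fixed unit vectors $u,v\in\R^n$ and $t>0$, we have $\P\big\{|u^\top Ev|>5\sqrt{t(d+t)}\big\}\le2e^{-t}$.
\end{lem}

First take $t=4n$, with $u=v$ ranging over a $\frac14$-net of size at most $9^n$. Except with probability $2\cdot9^ne^{-4n}\le2e^{-n}$,
\[
\frac1\ell\op{E}\le\frac{10}{\ell}\sqrt{4n(d+4n)}\le40\,\Gamma.
\]
Next take $t=(p+3)\log n$, with $u$ a coordinate vector and $v$ a column of $\sqrt\ell\,P$. Except with probability $2n^2e^{-t}\le n^{-p}$,
\[
\|EP\|_\infty\le5\sqrt{t(d+t)/\ell}\le5(p+3)\Big(\sqrt{\frac{kd}{n}\log n}+\sqrt{\frac kn}\log n\Big)\le5(p+3)\,\Gamma,
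\]
where we used $\log n\le\sqrt n$. The right side of \eqref{eq:twonorms} is then at most $80(p+7)\Gamma r\le s^2r$, and \eqref{eq:basic} yields
\begin{equation}\label{eq:frac}
\sum_ix_ic_i\le0.
\end{equation}

\subsection*{Step 3: sorting}

It remains to deduce $r\le2m$ from \eqref{eq:frac}. We may assume $r>0$. Let $q=\max\{1,\lfloor r\rfloor\}$, and let $S$ consist of $q$ points of smallest cost. Since $x_i\le\min\{1,r\}$, the weights $qx_i/r$ lie in $[0,1]$, and they sum to $q$. Among all such weights, the total cost is least when the $q$ cheapest points get weight one. Thus
\[
\sum_{i\in S}c_i\le\frac qr\sum_ix_ic_i\le0.
\]
By \eqref{eq:m}, $m\ge q\ge r/2$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Lemma \ref{lem:tail}}\label{sec:proof_tail}

Write $X=u^\top Ev=\sum_{i,j}B_{ij}\ip{g_i}{g_j}$, where $B$ is $(uv^\top+vu^\top)/2$ with its diagonal set to zero. The eigenvalues $b_1,\dots,b_n$ of $B$ satisfy $\sum_ib_i=0$ and $\sum_ib_i^2=\sum_{i,j}B_{ij}^2\le1$.

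When the other vectors are held fixed, $X$ is an affine function of $g_i$. The right side of \eqref{eq:subg} is the moment generating function of a standard Gaussian vector. Hence replacing $g_1,\dots,g_n$, one at a time, by independent standard Gaussian vectors never decreases $\E e^{\lambda X}$. After these replacements, $X$ is a sum of $d$ independent copies of $z^\top Bz$ with $z\sim N(0,I_n)$. Diagonalizing $B$, we obtain for $|\lambda|\le\frac14$ that
\[
\E e^{\lambda X}\le\prod_i(1-2\lambda b_i)^{-d/2}\le\exp\Big(d\sum_i(\lambda b_i+2\lambda^2b_i^2)\Big)\le e^{2d\lambda^2},
\]
because $-\log(1-y)\le y+y^2$ for $|y|\le\frac12$. By Markov's inequality, $\P\{|X|>2d\lambda+t/\lambda\}\le2e^{-t}$ for $0<\lambda\le\frac14$. The choice $\lambda=\frac14\sqrt{t/(d+t)}$ gives $2d\lambda+t/\lambda\le(\frac12+4)\sqrt{t(d+t)}$.\qed

\section{Proof of Theorem \ref{thm:rate}}\label{sec:proof_rate}

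Model~\ref{mdl:sgmm} is the case $\alpha_i\equiv1$ of Model~\ref{mdl:semi}, so we treat the latter. Let $c_{ia},c_i$ be the costs before the adversary acts, and $\widetilde c_{ia},\widetilde c_i$ the costs afterwards. Since $\widetilde c_{ia}=\alpha_ic_{ia}+(1-\alpha_i)\|\mu_a-\mu_{\sigma(i)}\|^2$, we have $\widetilde c_i\ge\min\{c_i,s^2\}$.

Put $\lambda=1/(8\rho^2)$ and $Z_i=\exp(-\lambda\min\{c_i,s^2\})$. Every set $S$ with $\sum_{i\in S}\widetilde c_i\le0$ satisfies
\[
|S|\le\sum_{i\in S}(1-\lambda\widetilde c_i)\le\sum_{i\in S}e^{-\lambda\widetilde c_i}\le\sum_{i=1}^nZ_i.
\]
For $a\ne\sigma(i)$, \eqref{eq:subg} and \eqref{eq:cost} give
\[
\E e^{-2\lambda c_{ia}}\le\exp\big((-2\lambda+8\rho^2\lambda^2)\|\mu_a-\mu_{\sigma(i)}\|^2\big)\le e^{-\lambda s^2}.
\]
Bounding a maximum of $k$ terms by their sum, we get $\E Z_i^2\le\beta^2$, where $\beta=\sqrt k\,e^{-\lambda s^2/2}$. The $Z_i$ are independent, so their sum has mean at most $n\beta$ and variance at most $n\beta^2$. By Chebyshev's inequality, it exceeds $2n\beta$ with probability at most $n\beta^2/(n\beta)^2=1/n$. Outside this event, \eqref{eq:m} gives $\errI{\rho}\le4\beta$.\qed

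\section{Conclusion}\label{sec:conclusion}

Hidden integrality comes down to inequality \eqref{eq:frac}. Once the separation absorbs the inner products between noise vectors, the mass that the SDP sends across clusters is a fractional set of points with nonpositive oracle cost, and sorting makes this set integral. The argument uses an oracle with inflated noise, so it does not give the sharp exponent that \cite{JCY} obtains for isotropic Gaussian mixtures. It would be interesting to find an equally short comparison with an oracle whose factor $\rho$ tends to $1$ as $s^2/\Gamma$ grows.

\appendix

\section{Proof of Theorem \ref{thm:semi}}\label{sec:proof_semi}

We use the notation of Section~\ref{sec:proof_main} for the modified data, and let $\widetilde G$ have rows $\widetilde g_i$. Inequalities \eqref{eq:basic} and \eqref{eq:psd} and Step~3 hold for arbitrary noise vectors. Hence
\begin{equation}\label{eq:implication}
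4\ip{D}{\widetilde G\widetilde G^\top}\le s^2r\quad\Longrightarrow\quad\errS\le2\cdot\errI{4}.
\end{equation}
In place of Lemma~\ref{lem:tail} we use the following bound, proved in Section~\ref{sec:proof_convex}.

\begin{lem}\label{lem:convex}
Fix $S\subseteq[n]$, $\theta\ge0$ and $t>0$. With probability at least $1-e^{-t}$, for every choice of the adversary and every $v\in\R^d$ with $\|v\|\le1$,
\[
\sum_{i\in S}\big(\ip{\widetilde g_i}{v}^2-\theta^2\big)_+\le32\big(|S|e^{-\theta^2/16}+d\big)+16t.
\]
\end{lem}

Apply the lemma to each cluster, with $\theta=0$ and $t=2\log n$. Except with probability $k/n^2\le1/n$, for all $a\in[k]$ and all unit vectors $v$,
\[
\sum_{i:\,\sigma(i)=a}\ip{\widetilde g_i}{v}^2\le32(\ell+d+\log n)\le64\ell.
\]
Summing over $a$ gives $\op{\widetilde G\widetilde G^\top}\le64n$. By Cauchy--Schwarz, the mean of the $\widetilde g_i$ over cluster $a$ equals $8v_a$ for some $v_a$ with $\|v_a\|\le1$. Thus $(\widetilde G\widetilde G^\top P)_{ij}=8\ip{\widetilde g_i}{v_{\sigma(j)}}$.

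Apply the lemma again, with $S=[n]$, $\theta=s^2/512$ and $t=d$. Except with probability $e^{-d}$, the sum in the lemma is at most $L:=48(d+ne^{-\theta^2/16})$ on the whole unit ball, and in particular at each $v_a$. Every real $y$ satisfies $|y|\le\theta+(y^2-\theta^2)_+/\theta$. Since $\|D\|_1=2r$ and $\|D\|_\infty\le1/\ell$,
\[
\ip{D}{\widetilde G\widetilde G^\top P}\le8\sum_{i,j}|D_{ij}|\,|\ip{\widetilde g_i}{v_{\sigma(j)}}|\le16\theta r+\frac{8kL}{\theta}.
\]
Now \eqref{eq:psd} and $s^2\ge2048k$ give
\[
4\ip{D}{\widetilde G\widetilde G^\top}\le512kr+128\theta r+\frac{64kL}{\theta}\le\frac{s^2}{2}(r+R),\qquad\text{where}\quad R=\frac{2^{16}kL}{s^4}.
\]
If $r\ge R$, then \eqref{eq:implication} applies. Otherwise, using $k\le s^4$,
\[
\errS=\frac{2r}{n}<\frac{2R}{n}\le2^{23}\Big(\frac{kd}{ns^4}+e^{-s^4/2^{22}}\Big).
\]
This proves Theorem~\ref{thm:semi}.\qed

\subsection{Proof of Lemma \ref{lem:convex}}\label{sec:proof_convex}

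Shrinking $g_i$ can only decrease the sum, so it suffices to bound the convex function $f(v)=\sum_{i\in S}(\ip{g_i}{v}^2-\theta^2)_+$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere with $|\mathcal N|\le5^d\le e^{2d}$. Every unit vector has inner product at least $\frac12$ with some point of $\mathcal N$. By the separating hyperplane theorem, the convex hull of $2\mathcal N$ contains the unit ball. It is therefore enough to bound $f$ on $2\mathcal N$.

Fix $v\in2\mathcal N$, put $X_i=\ip{g_i}{v}$, and let $\xi$ be an independent standard Gaussian variable. By \eqref{eq:subg},
\[
\E e^{X_i^2/16}=\E e^{\xi X_i/\sqrt8}\le\E e^{\xi^2/4}=\sqrt2.
\]
Using $e^{y_+}\le1+e^y$ and independence, we obtain
\[
\E e^{f(v)/16}\le\big(1+\sqrt2\,e^{-\theta^2/16}\big)^{|S|}\le\exp\big(2|S|e^{-\theta^2/16}\big).
\]
By Markov's inequality, $f(v)/16$ exceeds $2|S|e^{-\theta^2/16}+2d+t$ with probability at most $e^{-2d-t}$. A union bound over $2\mathcal N$ finishes the proof.\qed

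\end{document}
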